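# One Matrix Inversion Recovers Nonlinear Causal Networks with Many Weak, Randomly Signed Causes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study structural equation models in which each of $n$ continuous variables is an unknown smooth function of its own noise and of a weighted sum of its parents. The weights have size at most $\delta$, independent random signs and bounded sums of squares. The network satisfies a stability condition, which is automatic when $\delta=O(n^{-1/2})$. We regress a power of one variable linearly on all the variables, itself included. We prove that the coefficient of every other variable equals its direct weight on the target times a gain, up to an error of $\delta^2\,\mathrm{polylog}\,n$. Children, spouses and indirect ancestors drop out. If the gains are bounded away from zero and all weights have order $\delta\le 1/\mathrm{polylog}\,n$, one matrix inversion therefore returns the exact directed graph from $O(n+\delta^{-2}\,\mathrm{polylog}\,n)$ samples. For $\delta$ of order $n^{-1/2}$, any acyclic graph is allowed and this sample size is optimal up to logarithms.

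## 1 Introduction

Causal discovery from continuous data faces two obstacles. Conditional independence (CI) is hard to test when the dependencies are nonlinear, and the number of tests can be exponential when the graph is dense.

The Total Conditioning (TC) algorithm of Pellet and Elisseeff [1] obtains the moral graph of a linear Gaussian model by inverting one matrix. It then needs a search, exponential in the worst case, to remove links between spouses and to orient arcs. Its authors left the nonlinear case open.

We show that both obstacles disappear for stable nonlinear networks in which each variable responds smoothly to a sum of weak, randomly signed causes. Under a nondegeneracy condition on the mechanisms, total conditioning with a transformed target returns the *parents* of that target. The mechanisms are never estimated, no search is needed, and the whole directed acyclic graph (DAG) is recovered. A node may have a constant fraction of all the variables as parents.

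Section 2 states the model and discusses related work. Section 3 gives the algorithm and its guarantees. Section 4 works out examples and limits, and section 5 concludes. The formal statements and their proofs are in appendix A.

## 2 Background & Problem Statement

Constraint-based algorithms such as PC [2] and TC identify a DAG up to Markov equivalence. Any such algorithm needs $2^{\Omega(s)}$ CI tests, where $s$ is the size of the largest undirected clique of the equivalence class [3]. To handle arbitrary dense graphs, one must use more than CI relations.

We consider the recursive structural equation model

$$X_j=f_j(h_j,\varepsilon_j),\qquad h_j=\sum_i w_{ji}\,(X_i-EX_i),\qquad j=1,\dots,n. \tag{1}$$

The $\varepsilon_j$ are independent standard Gaussians, and $w_{ji}\neq0$ exactly when $i\to j$ is an arc of the DAG. The *mechanism* $f_j$ absorbs any intercept. It also transforms $\varepsilon_j$, so the noise need be neither Gaussian nor additive.

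Write $W=(w_{ji})$ and $S=(w_{ji}^2)$. For a constant $L\ge1$, we assume the following.

- **(A1) Smooth, noisy mechanisms.** Each $f_j$ is $C^6$, with $|f_j(0,0)|\le L$. Its partial derivatives of orders 1 to 6 are bounded by $L$, and $\partial_\varepsilon f_j\ge1/L$.
- **(A2) Weak causes.** We have $|w_{ji}|\le\delta$, where $1/n\le\delta\le1/\log n$. All row and column sums of $S$ are at most $L$.
- **(A3) Stability.** At least one of the following holds:
  - (a) $\delta^2\le L/n$;
  - (b) no directed path has more than $L$ arcs;
  - (c) the row and column sums of $S$ are at most a small constant $\eta=\eta(L)$.
- **(A4) Random signs.** The graph, the mechanisms and the magnitudes $|w_{ji}|$ are fixed. The signs of the weights are independent fair coin flips, drawn once, before the data.

A typical node has $d$ parents with weights of order $d^{-1/2}$. Each cause is weak, but $h_j$ has variance of order one, so $f_j$ cannot be replaced by its tangent. Case (a) of (A3) puts no restriction on the graph.

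The problem is to recover the DAG from $p$ independent data points, without knowing the causal order, the weights or the mechanisms. We also allow a fixed set $H$ of nodes to be hidden. The target is then the subgraph induced on the observed nodes.

**Related Work** The statistic we use is the *ancestor regression* of Schultheiss and Bühlmann [4]. They show that in a linear model, regressing a nonlinear function of $X_j$ on all variables gives coefficient zero to the non-ancestors of $j$. Their argument needs linear equations and does not separate parents from other ancestors. Our contribution is that, under (A1)–(A4), the same regression tolerates unknown nonlinear mechanisms at every node and singles out the parents.

Non-Gaussian noise identifies linear models [5], and the high-dimensional algorithm of [6] has the in-degree in the exponent of its run time. Additive-noise and post-nonlinear models are identifiable outside exceptional cases [7, 8]. Algorithms with guarantees for nonlinear models use sparse additive structure [9], conditions on residual variances together with multivariate nonparametric regression [10], or estimated derivatives of the joint log-density [11]. See [12] for a recent review. We know of no earlier exact recovery result with nearly linearly many samples for unknown nonlinear mechanisms and in-degrees of order $n$.

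Several ideas behind the proof are classical. Least squares finds the direction of a single-index model under a linearity condition on the design [13], and this condition nearly holds for most directions in high dimension [14]. Gaussian approximation of the input $h_j$ underlies mean-field inference in kinetic Ising models, where time supplies the order [15]. Second-order concentration in the weights was used for weighted sums in [16]. Here the errors must be followed through the whole network and through a matrix inverse, and must stay smaller than a single weight.

## 3 Total Conditioning for Nonlinear Causal Discovery

TC examines the partial correlation of $X_j$ and $X_i$ given the other variables. We examine that of a power $X_j^t$ and $X_i$ given all variables except $X_i$. The conditioning set now contains $X_j$ itself. Up to a positive factor, this partial correlation is the regression coefficient

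$$B^{(t)}_{ji}=\big[\mathrm{Cov}(X_j^t,X)\,\mathrm{Cov}(X)^{-1}\big]_i ,$$

where $X$ is restricted to the observed variables. The signal in this coefficient is described by a model with a single input.

**Definition 1.** Let $h\sim N(0,v)$ and $\varepsilon\sim N(0,1)$ be independent, with $v\ge0$, and let $Y=f(h,\varepsilon)$. The *gain* of order $t$ is

$$\beta_t(f,v)=\frac{E[\partial_h (Y^t)]\,\mathrm{Var}\,Y-E[\partial_hY]\,\mathrm{Cov}(Y^t,Y)}{\mathrm{Var}\,Y-v\,(E\,\partial_hY)^2}. \tag{2}$$

The mechanism $f$ is *visible at* $v$ if $\beta_t(f,v)\ne0$ for some $t\ge2$. For node $j$, we put $v_j=\sum_iS_{ji}\mathrm{Var}X_i$ and $\beta_{tj}=\beta_t(f_j,v_j)$.

The denominator in (2) is the variance of $Y-(E\,\partial_hY)h$, which is at least $(E\,\partial_\varepsilon f)^2\ge L^{-2}$. For $v>0$, the gain is the coefficient of $h$ in the regression of $Y^t$ on $1$, $Y$ and $h$.

Our main result, Theorem 1, states that under (A1)–(A4), with high probability and simultaneously for all observed $i\ne j$,

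$$\big|B^{(t)}_{ji}-\beta_{tj}\,w_{ji}\big|\le(1+|H|)\,\delta^2\log^cn. \tag{3}$$

Parents give a signal of order $\delta$. Every other variable contributes only to the error term.

The intuition is as follows. Remove from $X_j^t$ its linear dependence on $X_j$ and $h_j$. A non-descendant affects the remainder only through $h_j$, and does so weakly, hence almost linearly. A descendant responds to $X_j$ weakly, hence almost linearly as well. Both linear effects have just been removed. There may be $n$ leftover terms of second order, and most of the proof consists in showing that they do not add up.

**Algorithm 1** Total conditioning on powers

> **Input:** $p$ data points, a largest power $m\ge2$, a threshold $\tau$
> **Output:** a directed graph
>
> 1. Compute the sample covariance matrix $\hat\Sigma$ and invert it.
> 2. For $t=2,\dots,m$, compute the matrix $\hat C^{(t)}$ of sample covariances of $X_j^t$ and $X_i$. Set $\hat B^{(t)}=\hat C^{(t)}\hat\Sigma^{-1}$.
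> 3. For each ordered pair $i\ne j$, add the arc $i\to j$ if $\max_t|\hat B^{(t)}_{ji}|>\tau$.

**Complexity Analysis** The algorithm takes $O(mpn^2+n^3)$ arithmetic operations, whatever the graph.

Suppose that all weights have order $\delta$, that $(1+|H|)\delta\le\log^{-c}n$, and that each node with parents has a gain bounded away from zero. Then $Cn+\delta^{-2}\log^cn$ samples suffice for exact recovery (Corollary 1). Any method needs order $\delta^{-2}$ samples (Proposition 1). For $\delta$ of order $n^{-1/2}$, the algorithm thus uses $n\,\mathrm{polylog}\,n$ samples, which is optimal up to logarithms, and $n^3\,\mathrm{polylog}\,n$ operations.

**Significance Tests** The coefficient of a non-parent is small but need not vanish. An ordinary $t$-test would eventually reject it as $p$ grows. The threshold therefore needs a floor:

$$\tau\ \ge\ \big((1+|H|)\,\delta^2+p^{-1/2}\big)\log^cn. \tag{4}$$

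With this choice and $p\ge Cn$, the output contains no false or reversed arc with high probability (Theorem 2). This guarantee needs no lower bound on the weights or the gains.

## 4 Examples

By (A1), the variable $Y$ of Definition 1 is sub-Gaussian, so polynomials are dense in $L^2$ of its law. For $v>0$, Gaussian integration by parts turns the numerator of (2) into

$$v^{-1}\,\mathrm{Cov}\big(Y^t,\ h\,\mathrm{Var}\,Y-Y\,\mathrm{Cov}(h,Y)\big).$$

Hence *$f$ is visible at $v>0$ if and only if $E[h\mid Y]$ is not an affine function of $Y$.* We examine three families of mechanisms satisfying (A1).

- **Nonlinear response,** $f=g(h+s\varepsilon)$ with $g$ increasing and not affine. Here $E\,\partial_h(Y^t)=\mathrm{Cov}(Y^t,g^{-1}(Y))/(v+s^2)$. If all gains vanished, $g^{-1}$ would be affine. So $f$ is visible at every $v\ge0$.

- **Linear response with non-Gaussian noise,** $f=h+g(\varepsilon)$. If all gains vanished, the moments of $Y$ would satisfy the Gaussian recursion, and $g(\varepsilon)$ would be Gaussian. So $f$ is visible at every $v\ge0$.

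- **Additive Gaussian noise,** $f=g(h)+s\varepsilon$ with $g$ strictly increasing and not affine. Fix $v>0$ and put $T=g(h)-Eg(h)$. Invisibility means that, for all real $u$,
$$E[he^{iuT}]=\kappa_s\,E[(T+ius^2)e^{iuT}],\qquad \kappa_s=\frac{\mathrm{Cov}(h,T)}{\mathrm{Var}\,T+s^2}>0.$$
If this held for two values of $s>0$, subtracting would give the differential equation of a Gaussian characteristic function for $T$. Then $g$ would be affine. So $f$ is visible at $v$ for all noise levels but at most one.

The gains are continuous in $v$, and the $v_j$ lie in a bounded interval depending only on $L$ (Lemma 1). Take any fixed finite list of mechanisms of the first two kinds. By compactness, there are $m$ and $\beta_0>0$ with $\max_{t\le m}|\beta_{tj}|\ge\beta_0$ at every node that uses one of them. The gain condition then holds on every graph.

**Discussion** Some mechanisms are invisible. The linear Gaussian one is, which agrees with the fact that such models are identified only up to equivalence. Mechanisms that are even in $h$ are also invisible. The algorithm misses the arcs into such nodes, and its guarantee for the other nodes is unchanged.

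The order $\delta^2$ in (3) cannot be improved. Let $X_1=\varepsilon_1$ and $X_2=g(\pm\delta X_1)+\varepsilon_2$, with all other nodes isolated. Then $\mathrm{Cov}(X_1^2,X_2)=\delta^2Eg''(\delta\varepsilon_1)$, so the child receives the coefficient $B^{(2)}_{12}=\delta^2g''(0)+o(\delta^2)$.

Assumption (A4) cannot simply be dropped. Let a root $X_1$ have mean 0, variance 1 and third moment $\kappa\ne0$. Give it $d=\delta^{-2}$ children $Y_k=\delta X_1+\varepsilon_k$, and let $Z=\delta\sum_kY_k+\varepsilon$. Then $Z^2$ is uncorrelated with each $\varepsilon_k$ and with $\varepsilon$. Its regression on all variables is therefore $\kappa X_1$ plus a constant, although $X_1$ is not a parent of $Z$.

## 5 Conclusion

In stable networks with smooth mechanisms and weak, randomly signed causes, linear regression is enough for nonlinear causal discovery. Total conditioning on a power of the target estimates its incoming weights up to a gain. When the gains are nondegenerate, and the weights are comparable and small enough, one matrix inversion recovers the DAG.

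The guarantees are asymptotic. We have not optimized the logarithmic factors, and we report no experiments. Networks that mix strong and weak arcs, invisible mechanisms, and datasets with fewer samples than variables remain open.

## A Appendix: Correctness Proof

We assume (A1)–(A4), number the nodes in a causal order, and take $n$ large. Constants $C,c$ depend only on $L$ and $m$. Put $x=X-EX$ and $\Sigma=\mathrm{Cov}(X)$, over all $n$ nodes.

The symbols $E$, $\mathrm{Cov}$, $\mathrm{Var}$ and $\|\cdot\|_q$ refer to the noise, with the signs fixed. Gradients $\nabla$ are taken in $\varepsilon$. The symbols $\mathbb P$ and $\mathbb E$ refer to the signs, and $\mathbb E_k$ averages over row $k$ of $W$ only. An object is *$k$-predictable* if it is determined by the rows before $k$. We write $|\cdot|$ for Euclidean and Frobenius norms and $\|\cdot\|$ for operator norms.

**Definition 2.** We use three kinds of bounds, all uniform in the node indices.

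- $A\lesssim B$ means $|A|\le B\log^cn$.
- $A\prec B$ means that there is a $c$ such that, for every $N$ and all $n\ge n_0(N)$, we have $\mathbb P(|A|>B\log^cn+n^{-N})\le n^{-N}$.
- $A=O_k(B)$, for a $k$-predictable $B$, means $(\mathbb E_k|A|^q)^{1/q}\le(q\log n)^cB$ for all $q\ge2$.

For vectors, put $|y|_*=\max(|y|,\ |y|_\infty/\delta)$.

Taking $q=\log^2n$ shows that $A=O_k(B)$ implies $A\prec B$. By a union bound, polynomially many uniform bounds of type $\prec$ hold simultaneously. By (A2), with $e_j$ the $j$th basis vector,

$$|Sy|_*\le C|y|,\qquad |Se_j|_*\le C\delta. \tag{5}$$

We use three standard tools.

**(T1)** Let $\varepsilon'=\rho\varepsilon+\sqrt{1-\rho^2}\,\tilde\varepsilon$, where $\tilde\varepsilon$ is an independent copy of $\varepsilon$ and $\rho$ is independent and uniform on $[0,1]$. Then $\mathrm{Cov}(G,U)=E[\nabla G(\varepsilon)\cdot\nabla U(\varepsilon')]$ [17]. Also $\|G-EG\|_q\le C\sqrt q\,\|\nabla G\|_q$ for $q\ge2$ [18].

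**(T2)** For a function $F$ of independent signs $\sigma_l$, let $D_lF=\frac12(F|_{\sigma_l=1}-F|_{\sigma_l=-1})$. With $L^q$ norms taken over the signs and $q\ge2$,

$$\|F-\mathbb EF\|_{L^q}\le C\sqrt q\,\|DF\|_{L^q}\le C\sqrt q\,|\mathbb E\,DF|+C'q\,\|D^2F\|_{L^q}.$$

The first inequality follows from [19, Theorem 2]. For the second, apply the first to $|DF-\mathbb E DF|$. Its discrete gradient has norm at most $|D^2F|$, and its mean is at most $\|D^2F\|_{L^2}$ by the Efron–Stein inequality. Note that $D_lD_lF=0$.

**(T3)** Let $A_k=O_k(B_k)$ be determined by the rows up to $k$, with $\sum B_k^2\prec n^C$. Then

$$\sum_k(A_k-\mathbb E_kA_k)\prec\Big(\sum_kB_k^2\Big)^{1/2}.$$

To see this, stop the martingale before $\sum B_k^2$ exceeds a level $\ell^2$. Its square function is then at most $\ell\max_k|A_k-\mathbb E_kA_k|/B_k$. Apply Burkholder's inequality with $q=\log^2n$, and take a union bound over dyadic $\ell$.

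**Lemma 1.** *For every $N$, with probability at least $1-n^{-N}$,*

$$\|W\|\le C,\qquad\|(I-\Lambda W)^{-1}\|\le C\quad\text{for all diagonal }\Lambda\text{ with }\|\Lambda\|\le L. \tag{6}$$

*On this event, $x$ is a $C$-Lipschitz function of $\varepsilon$, and $C^{-1}I\preceq\Sigma\preceq CI$. Moreover, with $\lambda=L^2+L^2(1+\max_jv_j)^{1/2}$, the matrix $\sum_{r\ge0}(\lambda S)^r$ has row and column sums at most $C$. Here $C$ depends only on $L$.*

*Proof.* Consider an $n\times n$ matrix with independent symmetric entries bounded by $\delta$, whose variances have row and column sums at most $s^2$. Its norm exceeds $3s+u$ with probability at most $2n\exp(-u^2/C\delta^2)$ [20, Corollary 3.12, applied to the symmetric dilation]. Since $\delta\le1/\log n$, this bounds $\|W\|$.

In case (b) of (A3), the Neumann series of $\Lambda W$ has at most $L+1$ terms. In case (c), we have $L\|W\|\le1/2$ for small $\eta$. In case (a), cut the nodes into a large constant number of nearly equal consecutive blocks. The block-diagonal part $W_0$ then satisfies $L\|W_0\|\le1/2$, and $(I-\Lambda W_0)^{-1}\Lambda(W-W_0)$ is nilpotent of bounded order. This proves (6).

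The Jacobian of $x$ is $J=(I-\Lambda_1W)^{-1}\Lambda_2$, where $\Lambda_1=\mathrm{diag}(\partial_hf_j)$ and $\Lambda_2=\mathrm{diag}(\partial_\varepsilon f_j)$. So $\|J\|\le C$, and $\Sigma\preceq CI$ by (T1).

For the lower bound, fix a vector $\theta$ and put $T=\Lambda_2^{-1}(I-\Lambda_1W)\theta$, so that $JT=\theta$. Integration by parts gives

$$|\theta|^2=E\Big[(\theta\cdot x)\sum_k(\varepsilon_kT_k-\partial_{\varepsilon_k}T_k)\Big].$$

The summands are martingale differences in $\varepsilon_1,\varepsilon_2,\dots$. Their second moments are at most $C(\theta_k^2+(W\theta)_k^2)$. Cauchy–Schwarz gives $\mathrm{Var}(\theta\cdot x)\ge|\theta|^2/C$.

It follows that $\lambda\le C$. In case (a), the row and column sums of $S^r$ are at most $L^r/r!$. In case (b), the series has at most $L+1$ terms. In case (c), the bound on the inverse in (6) can be taken to be 2. Then $\lambda$ is bounded independently of $\eta$, and we choose $\eta$ with $\lambda\eta\le1/2$. ∎

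From now on we work on the event (6). When averaging over row $k$, we use only (6) for the submatrix of nodes before $k$. That event is $k$-predictable and contains (6). The $k$th term of each martingale below is understood to be multiplied by its indicator, which changes nothing on (6).

**Definition 3.** A *local function* at node $k$ is $G_k=g(h_k,\varepsilon_k)$, where $g$ is $k$-predictable and its derivatives of orders 0 to 6 are bounded by $C(1+|h|+|\varepsilon|)^C$. Let $\langle g\rangle$ be its mean when $h\sim N(0,v_k)$ and $\varepsilon\sim N(0,1)$ are independent. Put

$$a(g)=\langle\partial_hg\rangle,\qquad b(g)=\tfrac12\langle\partial_h^2g\rangle.$$

The function is *pure* if $\langle g\rangle=a(g)=0$. The *pure part* of $g$ is $g-\langle g\rangle-a(g)h$.

A $C^1$ function $U$ with square-integrable gradient *precedes* $k$ if it is $k$-predictable and depends only on $\varepsilon_1,\dots,\varepsilon_{k-1}$.

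Let $Q_k=\sum_lS_{kl}x_l^2$, so that $EQ_k=v_k$. Let $Q_k^{<j}$ and $Q_k^{\le j}$ be its partial sums over $l<j$ and $l\le j$. Define two seminorms by

$$\nu_k(U)^2=\sum_lS_{kl}\,E\big[(\nabla x_l(\varepsilon)\cdot\nabla U(\varepsilon'))^2\big],\qquad \pi_k(U)=|\mathrm{Cov}(Q_k,U)|+\delta\,\nu_k(U).$$

**Lemma 2.**

*(a) If $\tilde Q$ is a centered partial sum of $Q_k$, then $\|\tilde Q\|_q+\|\nabla\tilde Q\|_q\lesssim\delta$ for each fixed $q$.*

*(b) For every $U$, we have $|(\nu_k(U))_k|_*\le C\|\nabla U\|_2$.*

*(c) Let $\Psi_j$ be a local function at $j$ for each $j$, or let $\Psi_j=x_j^2$. For all $\theta$, $Y$ and $k$,*

$$\Big\|\nabla\sum_j\theta_j\Psi_j\Big\|_2\lesssim|\theta|,\qquad\sum_j\mathrm{Cov}(Y,\Psi_j)^2\lesssim\mathrm{Var}\,Y,\qquad\sum_j\pi_k(\Psi_j)^2\lesssim\delta^2.$$

*Proof.* All $x_l$, $h_l$ and $\varepsilon_l$ are sub-Gaussian with bounded parameter. Fixed moments of their maxima are therefore $\lesssim1$.

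(a) We have $|\nabla\tilde Q|\le C(\sum_lS_{kl}^2x_l^2)^{1/2}\le C\delta\max_{l<k}|x_l|$. Apply (T1).

(b) Use $|J(\varepsilon)\nabla U(\varepsilon')|\le C|\nabla U(\varepsilon')|$, together with the bounds on the entries and column sums of $S$.

(c) The Jacobian of $\Psi$ is $J_\Psi=\mathrm{diag}(\partial_h\Psi_j)WJ+\mathrm{diag}(\partial_\varepsilon\Psi_j)$, so $E\|J_\Psi\|^2\lesssim1$. This gives the first bound. It also gives $\|\mathrm{Cov}(\Psi)\|\lesssim1$, which implies the second. Finally,

$$\sum_j\nu_k(\Psi_j)^2=\sum_lS_{kl}\,E|J_\Psi(\varepsilon')\nabla x_l(\varepsilon)|^2\lesssim1.$$

The third bound follows from this and from the second with $Y=Q_k$. ∎

The next lemma describes the effect of drawing one row of signs.

**Lemma 3.** *Let $G_k=g(h_k,\varepsilon_k)$ be local, and let $U$ precede $k$.*

*(a) $EG_k=\langle g\rangle+O_k(\delta)$.*

*(b) We have*

$$\mathrm{Cov}(G_k,U)=a(g)\sum_lw_{kl}\mathrm{Cov}(x_l,U)+b(g)\,\mathrm{Cov}(Q_k,U)+O_k(\delta\nu_k(U)).$$

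*Each term is $O_k(\nu_k(U))$. If $G_k$ is pure, then $\mathrm{Cov}(G_k,U)=O_k(\pi_k(U))$.*

*(c) If $G_k$ is pure and $i<k$, then $\mathbb E_k[w_{ki}\mathrm{Cov}(G_k,U)]=S_{ki}\mathrm{Cov}(Y_{ki},U)$. The function $Y_{ki}$ does not depend on $U$, and*

$$Y_{ki}=c_k\,x_i(Q_k-v_k)+Y'_{ki},\qquad|c_k|\le C,\quad\|Y'_{ki}\|_2\lesssim\delta^2.$$

*In particular, $\|Y_{ki}\|_2\lesssim\delta$.*

*Proof.* Drop the index $k$ from $h$, $Q$, $v$ and $\nu$. For $l<k$, write $w_{kl}=\sigma_l\sqrt{S_{kl}}$ and

$$u_l=\sqrt{S_{kl}}\;x_l(\varepsilon),\qquad z_l=\sqrt{S_{kl}}\;\nabla x_l(\varepsilon)\cdot\nabla U(\varepsilon').$$

These vectors do not depend on $\sigma$. We have $h=\sigma\cdot u$, $Q=|u|^2$ and $\nu^2=E|z|^2$. By (T1),

$$\sum_lw_{kl}\mathrm{Cov}(x_l,U)=\sigma\cdot Ez,\qquad\mathrm{Cov}(Q,U)=2E[u\cdot z].$$

Both are $O_k(\nu)$, the first by Khintchine's inequality.

Let $P$ denote any quantity bounded in absolute value by $C(1+\max_{l<k}|x_l|+|h|)^C$. Fixed moments of this envelope are $\lesssim1$, uniformly in $\sigma$. In this notation $|u|=P$ and $u_l=\delta P$. By (T1) and Minkowski's inequality, for every vector $\theta$ and matrix $M$ with $|\theta|=|M|=1$,

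$$\|\theta\cdot u\|_4+\|Mu\|_4\le C\delta. \tag{7}$$

Let $r(h)$ be the average of $g(h,\varepsilon_k)-a(g)h$ over $\varepsilon_k$. Then $\langle r\rangle=\langle g\rangle$, $\langle r'\rangle=0$ and $\langle r''\rangle=2b(g)$.

Fix $u$. Replace the signs one at a time by standard Gaussians, which have the same first three moments. Then expand the Gaussian mean in its variance $Q$, around $v$. For $\psi\in\{r,r',r''\}$, this gives

$$\mathbb E_k\psi(h)=\langle\psi\rangle+\tfrac12\langle\psi''\rangle(Q-v)+\big(\delta^2+(Q-v)^2\big)P. \tag{8}$$

For $\psi\in\{r,r'\}$ and $l\ne s$, Taylor's formula gives

$$\mathbb E_k[\sigma_l\psi(h)]=u_l\big(\mathbb E_k\psi'(h)+\delta^2P\big), \tag{9}$$

$$D_l\psi(h)=u_l\big(\psi'(h)+\delta P\big),\qquad D_lD_s\psi(h)=u_lu_s\big(\psi''(h)+\delta P\big). \tag{10}$$

For (9), expand both sides around $h-\sigma_lu_l$.

(a) Since $Eh=0$, we have $EG_k=Er(h)$. By (8) and Lemma 2(a), $\mathbb E_kEr(h)-\langle g\rangle\lesssim\delta$. By (7) and (10), $\theta\cdot D\,Er(h)=E[(\theta\cdot u)r'(h)+\delta P]\lesssim\delta$ for every unit $\theta$. Apply the first inequality of (T2).

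(b) It remains to study

$$F(\sigma)=\mathrm{Cov}(r(h),U)=E[r'(h)\,\sigma\cdot z].$$

We bound its mean, its mean gradient and its second differences. By (9), (8) and Lemma 2(a),

$$\mathbb E_kF-b(g)\mathrm{Cov}(Q,U)=E\big[(u\cdot z)(\mathbb E_kr''(h)-\langle r''\rangle)+\delta^2|z|P\big]\lesssim\delta\nu.$$

Next, $\mathbb E_kD_sF=E[z_s\mathbb E_kr'(h)+\sum_{l\ne s}z_l\,\mathbb E_kD_lD_sr'(h)]$. For a unit vector $\theta$, (10) gives

$$\theta\cdot\mathbb E_kDF=E\big[(\theta\cdot z)\,\mathbb E_kr'(h)+(\theta\cdot u)(u\cdot z)\,\mathbb E_kr'''(h)+\delta|z|P\big]\lesssim\delta\nu.$$

Here we used (7), and $\|\mathbb E_kr'(h)\|_2\lesssim\delta$, which follows from (8) and $\langle r'\rangle=0$.

Finally, for $l\ne s$, separate the terms $\sigma_lz_l$ and $\sigma_sz_s$ from $\sigma\cdot z$ and use (10):

$$\begin{aligned}D_lD_s[r'(h)\,\sigma\cdot z]={}&u_lu_s\,r'''(h)\,\sigma\cdot z+(z_lu_s+z_su_l)\,r''(h)\\&+\delta P\big(|u_lu_s||\sigma\cdot z|+|z_lu_s|+|z_su_l|\big).\end{aligned}$$

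Pair this with a symmetric matrix $M$ that has zero diagonal and $|M|=1$. The result is $(|Mu|+\delta)(|\sigma\cdot z|+|z|)P$. By (7) and Cauchy–Schwarz,

$$|D^2F|\lesssim\delta\big(\|\sigma\cdot z\|_2+\nu\big).$$

The inequalities of Minkowski and Khintchine give $\|\sigma\cdot z\|_2=O_k(\nu)$. Now (T2) yields $F-\mathbb E_kF=O_k(\delta\nu)$.

(c) By (9), $\mathbb E_k[w_{ki}r(h)]=S_{ki}\,x_i(\mathbb E_kr'(h)+\delta^2P)$. Apply (8) to $r'$, and take $c_k=\frac12\langle r'''\rangle$. ∎

The term $\mathrm{Cov}(Q_k,U)$ in Lemma 3(b) could have order $\delta$, which is the size of an arc. The next lemma controls its propagation through the network.

**Lemma 4.** *For each $l$, let $V_l$ precede $l+1$, and put $U_k=\sum_{l<k}V_l$. Suppose that $\sum_k\nu_k(U_k)^2\lesssim1$. Let*

$$y_k=\mathrm{Cov}(Q_k,U_k),\qquad y_k^0=\sum_{l<k}\mathrm{Cov}(Q_k^{\le l},V_l).$$

*Then $|y|\prec|y^0|+\delta$ and $|y|_\infty\prec|y^0|_\infty+\delta^2$.*

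*Proof.* Splitting the double sum that defines $y_k$ gives

$$y_k=y_k^0+\sum_sS_{ks}\mathrm{Cov}(x_s^2,U_s).$$

Let $g_s=(f_s-\langle f_s\rangle)^2$. Up to a constant, $x_s^2$ equals $g_s(h_s,\varepsilon_s)-2(EX_s-\langle f_s\rangle)X_s$. Parts (a) and (b) of Lemma 3 therefore give

$$\mathrm{Cov}(x_s^2,U_s)=A_s+b(g_s)\,y_s+r_s,$$

where $\mathbb E_sA_s=0$, $A_s=O_s(\nu_s(U_s))$ and $r_s\prec\delta\nu_s(U_s)$.

By (5), $|Sr|_*\prec\delta$. By (T3), $(SA)_k^2\prec\sum_sS_{ks}^2\nu_s(U_s)^2$. The right side is $\lesssim\delta^4$ for each $k$, and its sum over $k$ is $\lesssim\delta^2$. So $|SA|_*\prec\delta$.

The Gaussian Poincaré inequality gives

$$|b(g_s)|=\big|\big\langle(\partial_hf_s)^2+(f_s-\langle f_s\rangle)\partial_h^2f_s\big\rangle\big|\le\lambda.$$

We have $y=(I-S\,\mathrm{diag}\,b(g_s))^{-1}(y^0+SA+Sr)$. By Lemma 1, the inverse has bounded absolute row and column sums. It is therefore bounded in both norms. ∎

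In the next two lemmas, $(G_k)$ and $(G'_k)$ are families of pure local functions, with one function of each family at each node.

**Lemma 5.**

*(a) For every $j$, we have $|(\pi_k(G'_j))_{k>j}|_*\prec\delta$ and $|(\mathrm{Cov}(G_k,G'_j))_{k\ne j}|_*\prec\delta$.*

*(b) If $i\ne j$ and $k>\max(i,j)$, then $\mathrm{Cov}(Q_k,x_iG'_j)\prec\delta^2$.*

*Proof.* (a) Lemma 3(b) at row $j$ and Lemma 2(c) give

$$\sum_{l<j}\mathrm{Cov}(x_l^2,G'_j)^2+\sum_{l<j}\mathrm{Cov}(G_l,G'_j)^2\prec\delta^2. \tag{11}$$

Apply Lemma 4 with the single nonzero increment $V_j=G'_j$. Its hypothesis holds by Lemma 2(b). By (5), (11) and $\mathrm{Cov}(x_j^2,G'_j)\lesssim1$, we have $|y^0|_*\prec\delta$. Hence $|y|_*\prec\delta$. Together with Lemma 2(b), this proves the first claim.

Lemma 3(b) now gives the second claim for the entries $k>j$. For the entries $k<j$, the Euclidean bound is in (11). The entrywise bound follows by exchanging the roles of $G$ and $G'$.

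(b) Let $s=\max(i,j)$. Write $x_iG'_j=YY'$, where $Y$ is the factor with index $s$. Then $EY\prec\delta$ by Lemma 3(a).

Let $\tilde Q=Q_k^{<s}-EQ_k^{<s}$. The function $Y'\tilde Q$ precedes $s$, and $\nu_s(Y'\tilde Q)\lesssim\delta^2$ by Lemma 2(a,b). By Lemma 3(b),

$$\mathrm{Cov}(Q_k^{<s},YY')=\mathrm{Cov}(Y,Y'\tilde Q)+EY\cdot E[Y'\tilde Q]\prec\delta^2.$$

The term $S_{ks}x_s^2$ of $Q_k^{\le s}$ contributes $\lesssim\delta^2$. The claim now follows from Lemma 4 with the single increment $V_s=YY'$. ∎

Summing the bounds of Lemma 5(a) in absolute value against the outgoing weights of a node gives only order $\delta$. The random signs give a further factor $\delta$.

**Lemma 6.** *Let $\gamma_k$ be $k$-predictable numbers with $|\gamma_k|\le C$. Fix $i$, and put*

$$T_j=\sum_{k\ne j}\gamma_kw_{ki}\,\mathrm{Cov}(G_k,G'_j).$$

*Then $|T|\prec\delta$, and $T_j\prec\delta^2$ for $j\ne i$.*

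*Proof.* Only the terms with $k>i$ are nonzero. For functions $Z_k$ that precede $k$ and have $\|\nabla Z_k\|_2\lesssim1$, Lemma 3(b,c) and (T3) give

$$\sum_k\gamma_kw_{ki}\mathrm{Cov}(G_k,Z_k)\prec\sum_kS_{ki}|\mathrm{Cov}(Y_{ki},Z_k)|+\Big(\sum_kS_{ki}\,\pi_k(Z_k)^2\Big)^{1/2}. \tag{12}$$

Recall that $\sum_kS_{ki}\le L$. We split $T_j$ into two parts.

*Terms with $k>j$.* Apply (12) with $Z_k=G'_j$ for $k>j$ and $Z_k=0$ otherwise.

The second term of (12) is $\prec\delta^2$ for each $j$, by Lemma 5(a). Its Euclidean norm over $j$ is $\lesssim\delta$, by Lemma 2(c).

The first term has Euclidean norm $\lesssim\delta$ over $j$, by Lemma 2(c) and $\|Y_{ki}\|_2\lesssim\delta$. For $j\ne i$ it is $\prec\delta^2$. Indeed, $\|Y'_{ki}\|_2\lesssim\delta^2$, and Lemmas 5(b), 2(a) and 3(a) give

$$\mathrm{Cov}\big(x_i(Q_k-v_k),G'_j\big)=\mathrm{Cov}(Q_k,x_iG'_j)-\mathrm{Cov}(x_i,Q_k)\,EG'_j\prec\delta^2.$$

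*Terms with $k<j$.* Put $V_k=\gamma_kw_{ki}G_k$ and $U_j=\sum_{k<j}V_k$. These terms add up to $\mathrm{Cov}(G'_j,U_j)$, which is $\prec\pi_j(U_j)$. It suffices to show that $|(\pi_j(U_j))_j|_*\prec\delta$.

Lemma 2(b,c) gives $\nu_j(U_j)\lesssim\delta$. For the sum of squares we use the Rademacher–Menshov decomposition. Each $U_j$ is a sum of $O(\log n)$ blocks $V_I=\sum_{k\in I}V_k$ over dyadic intervals $I$. Summing over all dyadic intervals, Lemma 2(b,c) gives

$$\sum_j\nu_j(U_j)^2\lesssim\sum_I\sum_j\nu_j(V_I)^2\lesssim\sum_I\sum_{k\in I}S_{ki}\lesssim1.$$

So Lemma 4 applies. It remains to prove $|y^0|_*\prec\delta$, where

$$y_j^0=\sum_{k<j}\gamma_kw_{ki}\mathrm{Cov}(G_k,Q_j^{<k})+\sum_kS_{jk}\,\gamma_kw_{ki}\mathrm{Cov}(G_k,x_k^2). \tag{13}$$

For the first sum, apply (12) with $Z_k=Q_j^{<k}$ for $k<j$. For each $k$, the triangle inequality, (5) and Lemma 2(c) give

$$\big|(\pi_k(Q_j^{<k}))_j\big|_*+\big|(\mathrm{Cov}(Y_{ki},Q_j^{<k}))_j\big|_*\lesssim\delta.$$

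The first sum of (13) thus has $*$-norm $\prec\delta$.

For the second sum, apply Lemma 3(a) to $X_k$, $X_k^2$, $G_k$, $X_kG_k$ and $X_k^2G_k$. This shows that $\mathrm{Cov}(G_k,x_k^2)$ is a bounded $k$-predictable number plus an error $\prec\delta$. By (5), the errors contribute a vector of $*$-norm $\prec\delta$. By (T3), the predictable parts contribute $\prec(\sum_kS_{jk}^2S_{ki})^{1/2}$ to entry $j$. The vector of these bounds has $*$-norm at most $C\delta$. ∎

The last lemma bounds the sampling error by a standard leave-one-out argument. Some care is needed because the regression is misspecified.

**Lemma 7.** *Fix signs satisfying (6), a set $H$, and $p\ge Cn$. With probability at least $1-1/n$ over the data, $\hat\Sigma$ is invertible and $\hat B^{(t)}_{ji}-B^{(t)}_{ji}\lesssim p^{-1/2}$ for all observed $i,j$ and all $t\le m$.*

*Proof.* Let $z$ be the whitened vector of observed variables, with a constant coordinate 1 appended. Then $Ezz^\top=I$, and $z$ is $C$-Lipschitz in $\varepsilon$ by Lemma 1. Let $r$ be the population residual of $X_j^t$ on $z$. It satisfies $E[zr]=0$ and $\|r\|_q\le(Cq)^C$.

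Index the data points by $s$, and put $\Gamma=\sum_sz_sz_s^\top$. The error to be bounded is $\theta^\top\Gamma^{-1}\sum_sz_sr_s$, for a fixed $\theta$ with $|\theta|\le C$.

Put $R=(I+\Gamma)^{-1}$ and $\Delta=R\sum_sz_sr_s$. Let $R_s$ and $\Delta_s$ be the same objects computed without point $s$. For isotropic sub-Gaussian vectors and $p\ge Cn$, we have $\Gamma\succeq(p/2)I$ with probability at least $1-2e^{-p/C}$ [21, Theorem 5.39]. Since always $\|R\|\le1$, the $L^q$ norms of $\|R\|$ and $\|R_s\|$ are at most $C/p$ for $q\le8\log^2n$.

Now take $q=\log^2n$. From $|\Delta|^2\le\|R\|\sum_sr_s^2$ we get $\|\Delta\|_{2q}\lesssim1$, and likewise for $\Delta_s$. The Sherman–Morrison formula gives

$$\Delta-\Delta_s=\frac{R_sz_s\,(r_s-z_s\cdot\Delta_s)}{1+z_s^\top R_sz_s}.$$

Since $z_s$ is sub-Gaussian and independent of $(R_s,\Delta_s)$, we obtain $\|\theta\cdot(\Delta-\Delta_s)\|_q\lesssim1/p$. Each increment of the Doob martingale of $\theta\cdot\Delta$ has at most twice this norm. Burkholder's inequality gives $\|\theta\cdot\Delta-E\,\theta\cdot\Delta\|_q\lesssim p^{-1/2}$.

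The mean is

$$E\,\theta\cdot\Delta=p\,E\,\frac{\theta^\top R_1z_1\,r_1}{1+z_1^\top R_1z_1}.$$

Replacing the denominator by $1+\mathrm{tr}R_1$ makes this zero. Given $R_1$, (T1) shows that $z_1^\top R_1z_1$ has standard deviation at most $C|R_1|\le C\sqrt n\,\|R_1\|$. By Hölder's inequality, the mean is at most $C\sqrt n/p\le Cp^{-1/2}$ in absolute value.

Finally, the error to be bounded differs from $\theta\cdot\Delta$ by $\theta^\top\Gamma^{-1}\Delta$. This is at most $C|\Delta|/p$ when $\Gamma\succeq(p/2)I$. Markov's inequality and a union bound finish the proof. ∎

**Theorem 1.** *Assume (A1)–(A4) and fix $m\ge2$. There is a constant $c=c(L,m)$ such that, for all large $n$, the following holds with probability at least $1-1/n$ over the signs. For every set $H$ of hidden nodes, all distinct observed $i,j$ and all $2\le t\le m$,*

$$\big|B^{(t)}_{ji}-\beta_{tj}\,w_{ji}\big|\le(1+|H|)\,\delta^2\log^cn.$$

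*Proof.* First let $H=\emptyset$. Let $\xi_k$ be the pure part of $X_k$, and put

$$a_k=a(f_k),\qquad\omega_k=\langle\xi_k^2\rangle\ge L^{-2},\qquad M=I-\mathrm{diag}(a_k)W.$$

Then $\xi=Mx$ up to an additive constant. Lemma 1 gives $C^{-1}I\preceq\mathrm{Cov}(\xi)\preceq CI$.

Let $R_j$ be the pure part of $X_j^t$ minus $\alpha_j\xi_j$, where $\alpha_j$ is chosen so that $\langle R_j\xi_j\rangle=0$. It is a pure local function. Gaussian integration by parts gives $\langle gh\rangle=v_j\,a(g)$. It follows that $a(f_j^t)-\alpha_ja_j$ is the expression (2), so that

$$X_j^t=\alpha_jX_j+\beta_{tj}h_j+R_j+\text{const}. \tag{14}$$

Lemmas 3(a) and 5(a) give

$$\mathrm{Var}\,\xi_j-\omega_j\prec\delta,\qquad|\mathrm{Cov}(\xi,R_j)|\prec\delta. \tag{15}$$

Let $\zeta_i=(\Sigma^{-1}x)_i$. The coefficient of $X_i$ in the regression of any $Y$ on $X$ is $\mathrm{Cov}(\zeta_i,Y)$. By (14), for $i\ne j$,

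$$B^{(t)}_{ji}-\beta_{tj}w_{ji}=\mathrm{Cov}(\zeta_i,R_j).$$

We compare $\zeta_i$ with the expression it would have if the $\xi_k$ were uncorrelated with variances $\omega_k$:

$$\tilde\zeta_i=\sum_k\frac{M_{ki}}{\omega_k}\xi_k=\frac{\xi_i}{\omega_i}-\sum_k\gamma_kw_{ki}\xi_k,\qquad\gamma_k=\frac{a_k}{\omega_k}.$$

Since $\mathrm{Cov}(\zeta_i,\xi_l)=M_{li}$, we have

$$\mathrm{Cov}(\tilde\zeta_i-\zeta_i,\xi_l)=M_{li}\Big(\frac{\mathrm{Var}\,\xi_l}{\omega_l}-1\Big)+\mathbf 1_{l\ne i}\frac{\mathrm{Cov}(\xi_i,\xi_l)}{\omega_i}-\sum_{k\ne l}\gamma_kw_{ki}\mathrm{Cov}(\xi_k,\xi_l).$$

As vectors indexed by $l$, the three terms have Euclidean norm $\prec\delta$, by (15), Lemma 5(a) and Lemma 6 respectively. Write $\tilde\zeta_i-\zeta_i=\theta\cdot\xi+\text{const}$. The lower bound on $\mathrm{Cov}(\xi)$ gives $|\theta|\prec\delta$. With (15), this yields

$$\mathrm{Var}(\tilde\zeta_i-\zeta_i)\prec\delta^2,\qquad\mathrm{Cov}(\tilde\zeta_i-\zeta_i,R_j)\prec\delta^2. \tag{16}$$

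On the other hand,

$$\mathrm{Cov}(\tilde\zeta_i,R_j)=\frac{\mathrm{Cov}(\xi_i,R_j)}{\omega_i}-\gamma_jw_{ji}\mathrm{Cov}(\xi_j,R_j)-\sum_{k\ne j}\gamma_kw_{ki}\mathrm{Cov}(\xi_k,R_j).$$

For $i\ne j$, each term is $\prec\delta^2$, by Lemma 5(a), (15) and Lemma 6 respectively. This proves the theorem for $H=\emptyset$.

For general $H$, let $K=\Sigma^{-1}$, so that $K_{li}=\mathrm{Cov}(\zeta_l,\zeta_i)$. Let $l\ne i$. By (16), $K_{li}$ differs by an error $\prec\delta$ from

$$\mathrm{Cov}(\zeta_l,\tilde\zeta_i)=-\gamma_iw_{il}-\gamma_lw_{li}+\sum_ka_k\gamma_k\,w_{kl}w_{ki}.$$

The last sum is $\prec\delta$ by (T3). So all off-diagonal entries of $K$ are $\prec\delta$. By the case already proved, the same holds for the matrix $\bar B$ of coefficients in the regression on all $n$ nodes.

Projecting the hidden variables on the observed ones changes the coefficient $\bar B_{ji}$ by $-\bar B_{jH}(K_{HH})^{-1}K_{Hi}$. We have $\|(K_{HH})^{-1}\|\le\|\Sigma\|\le C$. On the event where the entrywise bounds hold, the change is therefore at most $|H|\delta^2\log^cn$, for all $H$ at once. ∎

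**Theorem 2.** *Assume (A1)–(A4), and fix $m\ge2$ and a set $H$ of hidden nodes. There are constants $C,c$, depending only on $L$ and $m$, with the following property for all large $n$. If $p\ge Cn$ and $\tau$ satisfies (4), then with probability at least $1-2/n$ over the signs and the data:*

- *every arc returned by Algorithm 1 is an arc of the true DAG;*
- *every arc $i\to j$ between observed nodes with $|w_{ji}|\max_{2\le t\le m}|\beta_{tj}|>2\tau$ is returned.*

*Proof.* By Theorem 1 and Lemma 7, $|\hat B^{(t)}_{ji}-\beta_{tj}w_{ji}|\le\tau$ for all distinct observed $i,j$ and all $2\le t\le m$. ∎

**Corollary 1.** *In the setting of Theorem 2, fix $\beta_0>0$, and let all nonzero weights have magnitude at least $\delta/L$. Suppose that*

$$(1+|H|)\,\delta\le\log^{-c'}n,\qquad p\ge Cn+\delta^{-2}\log^{c'}n,$$

*where $c'=2c+4$. Take $\tau=\delta/\log n$. For all large $n$, the following holds with probability at least $1-2/n$. If $\max_{2\le t\le m}|\beta_{tj}|\ge\beta_0$ at every observed node with parents, then Algorithm 1 returns exactly the subgraph of the true DAG induced on the observed nodes.*

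*Proof.* Condition (4) holds, and $\beta_0\delta/L>2\tau$ for large $n$. ∎

**Proposition 1.** *Take a network satisfying (A1), (A2) and (6), and delete one arc into a childless node. Any test that distinguishes the two networks with both error probabilities at most $1/3$ needs $p\ge\delta^{-2}/C$ samples.*

*Proof.* Let $f$ be the mechanism of that node, and put $T=\partial_hf/\partial_\varepsilon f$. For smooth, compactly supported $\psi$, integration by parts gives

$$\frac{d}{dh}E\,\psi(f(h,\varepsilon))=E\big[\psi(f(h,\varepsilon))\,(\varepsilon T-\partial_\varepsilon T)\big].$$

The law of $f(h,\varepsilon)$ thus has Fisher information at most $C$ in $h$. The squared Hellinger distance between the laws at $h$ and $h'$ is therefore at most $C(h-h')^2$.

Deleting $i\to j$ changes $h_j$ by $w_{ji}x_i$ and affects no other node. The squared Hellinger distance between the two laws of the dataset is then at most $Cp\delta^2$. A test with the stated errors requires this to be bounded below by a constant. ∎

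## References

1. J.-P. Pellet, A. Elisseeff. A partial correlation-based algorithm for causal structure discovery with continuous variables. *IDA*, 2007.
2. P. Spirtes, C. Glymour, R. Scheines. *Causation, Prediction, and Search*, 2nd ed. MIT Press, 2000.
3. M. Franquesa Monés, J. Zhang, C. Uhler. On the number of conditional independence tests in constraint-based causal discovery. arXiv:2603.21844, 2026.
4. C. Schultheiss, P. Bühlmann. Ancestor regression in linear structural equation models. *Biometrika* 110, 2023.
5. S. Shimizu, P. Hoyer, A. Hyvärinen, A. Kerminen. A linear non-Gaussian acyclic model for causal discovery. *JMLR* 7, 2006.
6. Y. S. Wang, M. Drton. High-dimensional causal discovery under non-Gaussianity. *Biometrika* 107, 2020.
7. J. Peters, J. Mooij, D. Janzing, B. Schölkopf. Causal discovery with continuous additive noise models. *JMLR* 15, 2014.
8. K. Zhang, A. Hyvärinen. On the identifiability of the post-nonlinear causal model. *UAI*, 2009.
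9. P. Bühlmann, J. Peters, J. Ernest. CAM: Causal additive models, high-dimensional order search and penalized regression. *Ann. Statist.* 42, 2014.
10. M. Gao, Y. Ding, B. Aragam. A polynomial-time algorithm for learning nonparametric causal graphs. *NeurIPS*, 2020.
11. P. Rolland et al. Score matching enables causal discovery of nonlinear additive noise models. *ICML*, 2022.
12. Y. Ni. Causal discovery beyond conditional independence: Identifiability, algorithms, and statistical inference for directed acyclic and cyclic graphs. arXiv:2610.23543, 2026.
13. K.-C. Li, N. Duan. Regression analysis under link violation. *Ann. Statist.* 17, 1989.
14. P. Hall, K.-C. Li. On almost linearity of low dimensional projections from high dimensional data. *Ann. Statist.* 21, 1993.
15. M. Mézard, J. Sakellariou. Exact mean-field inference in asymmetric kinetic Ising systems. *J. Stat. Mech.*, 2011.
16. S. Bobkov, G. Chistyakov, F. Götze. Normal approximation for weighted sums under a second-order correlation condition. *Ann. Probab.* 48, 2020.
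17. C. Houdré, V. Pérez-Abreu, D. Surgailis. Interpolation, correlation identities, and inequalities for infinitely divisible variables. *J. Fourier Anal. Appl.* 4, 1998.
18. G. Pisier. Probabilistic methods in the geometry of Banach spaces. In *Probability and Analysis*, Lecture Notes in Math. 1206, 1986.
19. S. Boucheron, O. Bousquet, G. Lugosi, P. Massart. Moment inequalities for functions of independent random variables. *Ann. Probab.* 33, 2005.
20. A. Bandeira, R. van Handel. Sharp nonasymptotic bounds on the norm of random matrices with independent entries. *Ann. Probab.* 44, 2016.
21. R. Vershynin. Introduction to the non-asymptotic analysis of random matrices. In *Compressed Sensing: Theory and Applications*, Cambridge University Press, 2012.
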